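\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,cite,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}

\title{Expected Shortfall under an $\ell_1$ constraint in a moving window:\\ the optimal weights are fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\ell_1$ regularizer, or a ban on short selling, keeps the order parameters of Expected Shortfall optimization finite when the number of assets $N$ is proportional to the sample length $T$. We show that the regularized optimum is nevertheless critical throughout this phase, and we determine how it moves. For independent Gaussian returns, as the estimation window advances, the weights of the assets held converge after rescaling to independent fractional Brownian motions with Hurst index $1/3$. An asset close to elimination follows the positive part of such a motion. Under a small random shift of the expected returns the limit has Hurst index $2/3$, down to scales at which an arbitrarily small power of $N$ assets change status. The indices do not depend on $N/T$, the confidence level or the strength of the regularizer, and the amplitudes are explicit in the replica order parameters. The daily turnover is of order $T^{-1/3}$, and each asset is eliminated on average of order $T^{2/3}$ times per window length. A vanishing $\ell_2$ term removes almost all of this turnover while leaving the portfolio asymptotically unchanged. The proofs do not use replicas.
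\end{abstract}

\section{Introduction}

Expected Shortfall (ES) at confidence level $\alpha$ is the mean of the worst fraction $1-\alpha$ of the losses. Minimizing its historical estimate over portfolios of $N$ assets, given $T$ observations, is a linear program \cite{RU}. Unless $r=N/T$ is small the optimum is dominated by noise, and beyond a critical value of $r$ it ceases to exist \cite{KPN,CKM,CKP}.

Papp, Kondor and Caccioli \cite{PKC} used replicas to solve this problem with an asymmetric $\ell_1$ regularizer, which includes the ban on short selling. They found that a fraction $n_0$ of the assets, the condensate, receives zero weight, and that their equations map onto the unregularized ones at the ratio $(1-n_0)r$. They also found that the estimation error and the susceptibility $\Delta$ stay finite wherever the free energy is positive. In this sense the regularizer removes the instability.

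These results describe a single sample. In practice the sample is a window that advances every day, and the optimization is repeated. The investor needs to know how the weights move, how much must be traded, and whether an eliminated asset stays eliminated. Transaction costs are, after all, one of the reasons given in \cite{PKC} for seeking a sparse portfolio. Kondor, Pafka and Nagy \cite{KPN} followed a weight numerically in a moving window for the variance. They attributed the greater sensitivity of piecewise linear risk measures to jumps between vertices, and argued that constraints only hide the instability.

The purpose of this paper is to find the law of this motion. On all time scales between many days and $T^{1-c}$ days, the weights are fractional Brownian motions with Hurst index $1/3$. On the scale of single days they are the same processes run on a random clock, and at the edge of the condensate they are cut off at zero. The cause is the identity on which the mapping of \cite{PKC} rests. It says that the number of assets held equals the number of days tied at the Value at Risk, so the optimum has no stiffness at quadratic order. A displacement $D$ per asset changes the status of about $ND$ days and assets, at a cost of order $D^2$ each. One new observation supplies a force of order one, and so $ND^3$ is of order one.

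The closest earlier work is \cite[Section 7.5]{CV}. It proposes the exponent $1/3$ for the response to one observation in unpenalized regression with a two-slope loss. The validity of that law down to a single observation, and the stationarity and isotropy of the increments, are assumed there in support of a conjecture on cross-validation. Our subject is the law of the whole trajectory in the regularized problem, where rotation invariance is broken and the assets held rearrange together with the tied days. The link between the counting identity (isostaticity) and marginal stability is known from the physics of jamming, including random linear programs \cite{FP,FSU}. The leave-one-out and differentiation methods of high dimensional statistics \cite{EK,BS} rely on curvature, which is absent here.

\section{Method and preliminaries}

We represent one optimum by Gaussian fields, condition on it, and represent a second optimum by new Gaussian fields. The fields are those of Gordon's comparison method \cite{Gordon,TOH}. Conditioning a Gaussian matrix on its action on a few vectors is familiar from \cite{Bolt}, and was combined with Gordon's inequality in \cite{CM}. We must count coordinates on scales that a comparison of optimal values does not resolve, so we compare densities instead, by changes of variables of Kac--Rice type \cite{AW}.

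\subsection{The model and its order parameters}

Fix $r>0$, $\alpha\in(0,1)$ and $\eta\in[0,\infty]$, and put $T=\lfloor N/r\rfloor$. Let $x_0,x_1,\dots$ be independent $N(0,I_N/N)$ vectors. For $t\ge1$, $x_t$ is the vector of losses on day $t$. Given a window $\mathcal W$ of $T$ days and a number $\theta$, we minimize
\begin{equation}\label{LP}
(1-\alpha)Te+\sum_{t\in\mathcal W}(x_t\cdot w-e)^++\eta\sum_{i=1}^Nw_i^-+\theta\,x_0\cdot w
\qquad\text{subject to}\quad\sum_{i=1}^Nw_i=N
\end{equation}
over $e\in\R$ and $w\in\R^N$. For $\theta=0$ this is the model of \cite{PKC} with equal volatilities. Because of the budget, slopes $\eta^\pm$ on long and short positions are equivalent to $\eta=\eta^++\eta^-$. The value $\eta=\infty$ is the ban on short selling. The last term amounts to shifting the expected losses by $\theta x_0/((1-\alpha)T)$. If there is no unique optimal portfolio we set all weights to $1$.

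Let $Z$ be standard normal, with density $\phi$, and define
\begin{equation}\label{UW}
U=\min\Big\{1,\frac{(\sigma Z-\epsilon)^+}{\Delta}\Big\},\qquad
W=\frac{(\hat\sigma Z+\lambda)^+-(\hat\sigma Z+\lambda+\eta)^-}{\kappa}.
\end{equation}
We call $(r,\alpha,\eta)$ \emph{regular} if there are $\sigma,\hat\sigma,\Delta,\kappa>0$ and $\epsilon,\lambda\in\R$ such that
\begin{equation}\label{RS}
\begin{aligned}
\E U&=1-\alpha,&\quad \E U^2&=r\hat\sigma^2,&\quad \E ZU&=r\kappa\sigma,\\
\E W&=1,& \E W^2&=\sigma^2,& \E ZW&=\Delta\hat\sigma .
\end{aligned}
\end{equation}
These are the six saddle point equations of \cite{PKC}, with $\sigma^2=q_0$, $\hat\sigma^2=-2\hat q_0$ and $\kappa=2\hat\Delta$. Gaussian integration by parts turns the last column into the identity behind their mapping:
\begin{equation}\label{nu}
\nu:=1-n_0=\PP(W\ne0)=\Delta\kappa=r^{-1}\PP(0<U<1).
\end{equation}

To see which points are regular, let $U,W$ range over square integrable functions of $Z$ with $0\le U\le1$, $\E U=1-\alpha$, $\E W=1$, $\E ZU\ge0$ and $\E ZW\ge0$. The free energy is
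\[
f=\inf_W\mathcal F(W),\qquad \mathcal F(W)=\max_U\big\{r^{-1}\|W\|_2\,\E ZU-r^{-1/2}\|U\|_2\,\E ZW+\eta\,\E W^-\big\}.
\]
It is clearly positive for small $r$.

\begin{lemma}
Every point with $\eta=\infty$, and every point with $f>0$, is regular.
\end{lemma}

\begin{proof}
We first show that $\mathcal F$ is coercive. For $\eta=\infty$, fix $U$ with $\E ZU>0$ and use $\E ZW\le z+\|W\|_2\|(Z-z)^+\|_2$ for $W\ge0$, with $z$ large. For $f>0$, suppose that $\|W_n\|_2\to\infty$ while $\mathcal F(W_n)$ is bounded. By homogeneity, for each $t>0$,
\[
(1+t)f\le\mathcal F(W_n+t)\le\mathcal F(W_n)+C(\|W_n+t\|_2-\|W_n\|_2)=\mathcal F(W_n)+o(1).
\]
This is false for large $t$.

The expression in braces is convex in $W$ and concave in $U$, so the minimax theorem now gives a saddle point. If $\E ZU=0$ there, then $U$ does no better than the constant $1-\alpha$, which is strictly improved by adding a small multiple of $\operatorname{sign}Z$. Thus $\E ZU>0$, and likewise $\E ZW>0$. Define $\sigma,\hat\sigma,\kappa,\Delta$ by the last two columns of \eqref{RS}. By the first order conditions, $U$ minimizes $\E[\Delta U^2/2-\sigma ZU]$ among $[0,1]$-valued functions of its mean, and $W$ minimizes $\E[\kappa W^2/2-\hat\sigma ZW+\eta W^-]$ among functions of mean one. These minimizers have the form \eqref{UW}.
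\end{proof}

From now on $(r,\alpha,\eta)$ is regular. We write $|v|$ for the Euclidean norm, $\bar v=v/|v|$, and $v_A$ for the restriction of $v$ to a set of coordinates. Positive constants $c,C$ may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. Inside such events, $o(\cdot)$ and $O(\cdot)$ denote deterministic bounds. Our estimates hold for arbitrary sequences of problems, hence uniformly, so we may take union bounds over polynomially many problems.

\subsection{Optimality conditions}

Let $X$ be the matrix whose rows are $x_0$ and the vectors $x_t$ for a set of at most $2T$ days containing $\mathcal W$. We append an independent column, numbered $0$, with the same law as the others and with prescribed weight $\tau$. The vector $\one$ has entry $0$ in position $0$ and entries $1$ elsewhere. A \emph{solution} consists of vectors $u,w,p,y$ and numbers $\epsilon_N,\lambda_N$ with
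\begin{equation}\label{KKT}
p=Xw-\epsilon_N\one-\omega_1u,\quad y=\lambda_N\one-X^\top u-\omega_2w,\quad \one\cdot u=(1-\alpha)T,\quad\one\cdot w=N,
\end{equation}
such that each pair $(u_t,p_t)$ and $(w_i,y_i)$ lies on its \emph{staircase}. The staircases are
\begin{align*}
&(\{0\}\times(-\infty,0])\cup([0,1]\times\{0\})\cup(\{1\}\times[0,\infty))&&\text{for a day in }\mathcal W,\\
&((-\infty,0]\times\{-\eta\})\cup(\{0\}\times[-\eta,0])\cup([0,\infty)\times\{0\})&&\text{for an asset}.
\end{align*}
The second has one corner if $\eta=\infty$ and none if $\eta=0$. The remaining coordinates are \emph{frozen}: their staircases are the vertical lines $u_0=\theta$, $w_0=\tau$, and $u_t=0$ for days outside $\mathcal W$. We also allow asset $1$ to be \emph{released} from the penalty, in which case its staircase is the line $y_1=0$.

For $\tau=\omega_1=\omega_2=0$ these are the optimality conditions of \eqref{LP}. Unless stated otherwise, these three parameters are zero. Two solutions, possibly of different problems with the same $X,\omega_1,\omega_2$, have differences that satisfy
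\begin{equation}\label{balance}
\delta u\cdot\delta p+\delta w\cdot\delta y=-\omega_1|\delta u|^2-\omega_2|\delta w|^2 .
\end{equation}
A coordinate with the same staircase in both problems contributes a nonnegative term on the left.

The \emph{type} of a solution records the open piece or the corner on which each coordinate lies. Let $I$ and $S$ be the sets of days and of assets lying on open horizontal pieces. Write
\[
X=X^\parallel+X^\perp,\qquad X^\perp=(1-\bar u\bar u^\top)X(1-\bar w\bar w^\top).
\]
Then $X^\parallel$ is a function of the \emph{data} $\mathcal D=(u,w,Xw,X^\top u)$. Let $\PP_{\mathcal D}$ be the law under which $X^\parallel$ is fixed and $\sqrt NX^\perp$ is a standard Gaussian map from $w^\perp$ to $u^\perp$. Let $P_1$ and $P_2$ project onto the spaces $L_1$ and $L_2$ of vectors with zero sum supported on $I$ and on $S$, and let $M=P_1XP_2:L_2\to L_1$.

\begin{lemma}\label{cond}
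Almost surely the following holds if there is a solution with $|S|\ge2$. The solution is unique, no coordinate is at a corner, and $|I|=|S|$. It keeps its type and varies continuously under small changes of $\theta$ and $\tau$. Given $\mathcal D$, the law of $X$ is $\PP_{\mathcal D}$ reweighted by $(\det M)^2$, and
\begin{equation}\label{contig}
\PP(\,\cdot\mid\mathcal D)\le2N\,\PP_{\mathcal D}(\,\cdot\,)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a type. It determines $u^\circ=u-P_1u$ and $w^\circ=w-P_2w$, which are nonzero by the sum constraints. Let $I^*\supset I$ and $S^*\supset S$ include the coordinates at corners. By \eqref{KKT}, the nondegenerate Gaussian vector $(Xw^\circ)_{I^*}$ lies in an affine space that is independent of it and has dimension at most $\dim L_2+1$. Hence almost surely $|I^*|\le\max(|S|,1)$, and symmetrically $|S^*|\le\max(|I|,1)$. If $|S|\ge2$, all four sets therefore have the same size.

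The equalities to be solved for this type are
\begin{equation}\label{basis}
P_1Xw^\circ=-MP_2w,\qquad P_2X^\top u^\circ=-M^\top P_1u-P_2y,
\end{equation}
where $P_2y$ is fixed by the type. The other conditions are strict inequalities involving only $\mathcal D$. Since $M$ is almost surely invertible, the solution is isolated and stable. The set of solutions is convex, so the solution is unique.

The left sides of \eqref{basis} are Gaussian vectors independent of the rest of $X$, which includes $M$. Change variables from these two vectors to $(P_2w,P_1u)$. The Jacobian is $(\det M)^2$. Thus, given $(u,w)$, the matrix $X$ is Gaussian conditioned on the linear equations \eqref{basis}, restricted by the inequalities and weighted by $(\det M)^2$. For fixed $u,w$, the Gaussian matrix $X^\perp$ is independent of $(Xw,X^\top u)$. This gives the conditional law.

Since $P_1Xw=0$, the map $P_1X^\parallel P_2$ has rank at most one. Also $u\notin L_1$ and $w\notin L_2$. So under $\PP_{\mathcal D}$, $\det M$ is distributed as a nonzero multiple of
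\[
\det(G+be_1e_1^\top)=\det G+b\det G',
\]
where $G$ is a standard Gaussian matrix of size $|S|-1$, $G'$ is its minor, and $b$ is a constant. The two summands are orthogonal in $L^2$. A Gaussian determinant of size $k$ satisfies $\E\det^4/(\E\det^2)^2=(k+1)(k+2)/2$. By Minkowski's inequality the same ratio for $M$ is at most $4N^2$, and Cauchy--Schwarz gives \eqref{contig}.
\end{proof}

\subsection{Gaussian fields}

Let $H_1,H_2$ be orthogonal subspaces of a Euclidean space, and write $a,b$ for the projections of a vector $z$ onto them. For $g\in H_1$ and $h\in H_2$ put
\[
F_{g,h}(z)=-|b|g+(h\cdot b)\bar a-|a|h+(g\cdot a)\bar b .
\]
Since $F_{g,h}(z)\cdot z=0$, direct expansion gives
\begin{multline}\label{mono}
(F_{g,h}(z)-F_{g,h}(z'))\cdot(z-z')\\
=(|b|\,g\cdot a'+|b'|\,g\cdot a)(1-\bar b\cdot\bar b')+(|a|\,h\cdot b'+|a'|\,h\cdot b)(1-\bar a\cdot\bar a').
\end{multline}

\begin{lemma}\label{field}
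Let $\cA$ be a maximal monotone operator, let $G:H_2\to H_1$ be standard Gaussian, and put $\cG z=-Gb+G^\top a$. Suppose that almost surely $0\in\cA z+\cG z$ is solvable and its solution of least norm has $a,b\ne0$. Then, on an extended probability space, there are $g\in H_1$ and $h\in H_2$ such that at this solution
\begin{equation}\label{rep}
G\bar b=g-m\bar a,\qquad -G^\top\bar a=h-n\bar b,\qquad m=h\cdot\bar b\ge0,\qquad n=g\cdot\bar a\ge0 .
\end{equation}
The law of $(g,h)$ has density at most $\sqrt{2\pi}(|g|+|h|)$ with respect to the standard Gaussian law.
\end{lemma}

In dimension $O(N)$, every property that standard Gaussian vectors have w.o.p.\ therefore holds w.o.p.\ for $(g,h)$.

\begin{proof}
First let $\cA$ be Lipschitz and strongly monotone, and let $z$ solve $\cA z+\cG z=\xi$, where $\xi$ is independent with density $\psi$. The left side is a bi-Lipschitz bijection. Given $G$, the density of $z$ is thus $\psi(\cA z+\cG z)\det(\nabla\cA(z)+\cG)$. For fixed $z$ decompose
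\[
G=s\,\bar a\bar b^\top+g^\perp\bar b^\top-\bar a(h^\perp)^\top+G^\perp
\]
into independent standard Gaussian parts, with $g^\perp\perp a$ and $h^\perp\perp b$. Let $\cG^\perp$ be the part of $\cG$ coming from $G^\perp$. Then $\cG^\perp z=0$, and $\mathcal J=\nabla\cA(z)+\cG-\cG^\perp$ has positive definite symmetric part, hence positive principal minors. If $\Pi_1,\Pi_2$ project onto $H_1\cap a^\perp$ and $H_2\cap b^\perp$, it follows that
\[
Q(m,n):=\det\Big(\mathcal J+m\frac{|b|}{|a|}\Pi_1+n\frac{|a|}{|b|}\Pi_2\Big)=\sum_{k,l}c_{kl}m^kn^l,\qquad c_{kl}\ge0 .
\]
Expand $\det(\mathcal J+\cG^\perp)$ in minors of $\cG^\perp$, in an orthonormal basis adapted to $\Pi_1,\Pi_2$. Nonprincipal minors have mean zero, by symmetry under sign changes of the basis vectors. A principal minor vanishes unless it uses $k$ vectors from each of the two ranges and no others. It is then a squared Gaussian determinant, of mean $k!$. Hence
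\[
\E_{G^\perp}\det(\mathcal J+\cG^\perp)=\sum_kk!\,c_{kk}=\int_0^\infty e^{-x}\sum_kc_{kk}x^k\,dx .
\]
Given $(z,G)$, draw $x$ with density proportional to this integrand. Define $m,n>0$ by $mn=x$ and $n-m=s$, and set $g=g^\perp+n\bar a$, $h=h^\perp+m\bar b$. Then \eqref{rep} holds, and
\[
\phi(s)e^{-x}\,ds\,dx=\sqrt{2\pi}\,(m+n)\phi(m)\phi(n)\,dm\,dn,\qquad \sum_kc_{kk}x^k\le Q(m,n).
\]
With $F=\cA+F_{g,h}$ we have $\cA z+\cG z=F(z)$, and differentiation at fixed $g,h$ gives $\det\nabla F(z)=Q(m,n)$. The density of $(g,h)$ relative to the Gaussian law is therefore at most
\[
\sqrt{2\pi}\,(|g|+|h|)\int_{\{g\cdot a>0,\ h\cdot b>0\}}\psi(F(z))\det\nabla F(z)\,dz .
\]
By \eqref{mono}, $F$ is injective on the domain of integration, so the integral is at most $1$.

In general, apply this to $\cA_\beta+\omega\,\mathrm{Id}$, where $\cA_\beta$ is the Yosida approximation, with $\xi$ equal to $\omega^2$ times a standard Gaussian vector. If $v\in\cA z$ then $\cA_\beta(z+\beta v)=v$. By strong monotonicity the solution therefore converges, as $\beta\to0$, to the one for $\cA+\omega\,\mathrm{Id}$, and the noise moves the latter by at most $|\xi|/\omega$. Finally, if a maximal monotone operator $\mathcal T$ has a zero, the zero of $\mathcal T+\omega\,\mathrm{Id}$ tends to its zero of least norm as $\omega\to0$ \cite[Chapter 23]{BC}. So along a suitable sequence $z$ converges in probability. The laws of $(G,z,g,h)$ are tight, and \eqref{rep} and the density bound pass to any weak limit.
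\end{proof}

The last tool counts the coordinates that are pushed around a corner.

\begin{lemma}\label{corner}
Let $\xi_k$ be at most $CN$ deterministic positive numbers such that
\[
\#\{\xi_k\le s\}=(\rho+o(1))Ns+O(\log^3N)\quad\text{uniformly for }s\le1/\log N,
\]
and let $Z_k$ be independent standard normal. Then w.o.p., simultaneously for all $0<s\le N^{-c}$ and all $Z'$ with $\|Z'-Z\|_\infty\le N^{-c}$,
\begin{align*}
\#\{k:\xi_k/s<Z_k'\}&=\Big(\frac{\rho}{\sqrt{2\pi}}+o(1)\Big)Ns+O(\log^5N),\\
\sum_k\frac{\xi_k}s\Big(Z_k'-\frac{\xi_k}s\Big)^+&=\Big(\frac{\rho}{3\sqrt{2\pi}}+o(1)\Big)Ns+O(\log^5N).
\end{align*}
\end{lemma}

\begin{proof}
By monotonicity we may take $Z_k'=Z_k\pm N^{-c}$, and we may truncate at $\log N$. For $s\le1/N$ there are $O(\log^3N)$ nonzero terms, each at most $\log^2N$. The first sum, and $s$ times the second, increase with $s$, so for $s\ge1/N$ it suffices to treat multiples of $N^{-2}$. For fixed $s$, integration by parts against the counting function gives the stated means, because
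\[
\int_0^\infty\PP(Z>x)\,dx=\frac1{\sqrt{2\pi}},\qquad\int_0^\infty x\,\E(Z-x)^+dx=\frac{\E(Z^+)^3}6=\frac1{3\sqrt{2\pi}} .
\]
By Bernstein's inequality the deviations are w.o.p.\ $O(Ns/\log N+\log^5N)$.
\end{proof}

\section{Results}

The densities of days and of assets at the corners of their staircases are
\begin{equation}\label{rho}
\rho_1=\frac1{r\sigma}\Big[\phi\Big(\frac\epsilon\sigma\Big)+\phi\Big(\frac{\epsilon+\Delta}\sigma\Big)\Big],\qquad
\rho_2=\frac1{\hat\sigma}\Big[\phi\Big(\frac\lambda{\hat\sigma}\Big)+\phi\Big(\frac{\lambda+\eta}{\hat\sigma}\Big)\Big],
\end{equation}
except that $\rho_2=0$ when $\eta=0$. Define
\begin{equation}\label{K}
K=3\sqrt{\frac\pi2}\;\frac{\Delta^3}{\rho_1\Delta+\rho_2\sqrt\nu},\qquad \ell(m)=\frac1{\sqrt\nu}\Big(\frac{Km}N\Big)^{1/3}.
\end{equation}
Let $w(n)$ be the optimal portfolio for the window $\{n+1,\dots,n+T\}$ and $\theta=0$, interpolated linearly between integers. Let $w[\theta]$ be the optimal portfolio for the window $\{1,\dots,T\}$ and shift $\theta$.

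Fractional Brownian motion $B^H$ is the continuous centered Gaussian process with $B^H(0)=0$ and $\E(B^H(s)-B^H(s'))^2=|s-s'|^{2H}$. Below, $W_i$, $U_l$ and $B_i^H$ are mutually independent copies of $W$, $U$ and $B^H$, and $\Rightarrow$ denotes convergence in distribution as $N\to\infty$.

\begin{theorem}\label{main}
Let $(r,\alpha,\eta)$ be regular, and fix $c_0>0$ and $k\ge1$.
\begin{enumerate}
\item[(a)] \emph{Many days.} Let $j\to\infty$ with $j\le N^{1-c_0}$, and put $\ell=\ell(2j\,\E U^2)$. Then in $(\R\times C[0,1])^k$,
\[
\Big(w_i(0),\ \frac{w_i(js)-w_i(0)}{\ell}\Big)_{i\le k}\Rightarrow\Big(W_i,\ 1_{\{W_i\ne0\}}B_i^{1/3}(s)\Big)_{i\le k}.
\]
\item[(b)] \emph{The edge of the condensate.} Assume also that $\eta>0$ and $j\ge N^{c_0}$, and fix $v>0$. Conditionally on $0<w_1(0)\le v\ell$, in $C[0,1]$,
\[
w_1(js)/\ell\Rightarrow\big(V+B^{1/3}(s)\big)^+,
\]
where $V$ is uniform on $[0,v]$ and independent of $B^{1/3}$.
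\item[(c)] \emph{Single days.} Jointly for $i\le k$ and finitely many integers $n\ge0$,
\[
\frac{w_i(n)-w_i(0)}{\ell(1)}\Rightarrow1_{\{W_i\ne0\}}B_i^{1/3}\big(U_1^2+\dots+U_{2n}^2\big).
\]
\item[(d)] \emph{A shift of the returns.} Let $N^{-1+c_0}\le\Theta\le N^{1/2-c_0}$. Jointly for $i\le k$ and finitely many $s\in[0,1]$,
\[
\frac{w_i[\Theta s]-w_i[0]}{\ell(\Theta^2)}\Rightarrow1_{\{W_i\ne0\}}B_i^{2/3}(s).
\]
Moreover, w.o.p.,
\begin{equation}\label{susc}
\frac{x_0\cdot(w[\Theta]-w[0])}\Theta=-\Delta+o(1),\qquad\frac{|w[\Theta]-w[0]|}\Theta=(K^{1/3}+o(1))\Big(\frac N{\Theta^2}\Big)^{1/6}.
\end{equation}
\end{enumerate}
\end{theorem}

The daily turnover, as a fraction of the budget, is $\|w(1)-w(0)\|_1/N$.

\begin{theorem}\label{turn}
Let $(r,\alpha,\eta)$ be regular and put $Y=(K(U_1^2+U_2^2))^{1/3}$.
\begin{enumerate}
\item[(a)] Let $N_-$ and $N_+$ be the numbers of assets eliminated and admitted in one day. Then, jointly,
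\[
N^{1/3}\,\frac{\|w(1)-w(0)\|_1}N\Rightarrow\sqrt{\frac{2\nu}\pi}\,Y,\qquad\frac{N_\pm}{N^{2/3}}\Rightarrow\frac{\rho_2}\Delta\sqrt{\frac\nu{2\pi}}\,Y .
\]
The means of $N_\pm/N^{2/3}$ converge as well.
\item[(b)] Let $w^\omega(n)$ be the optimum when $\omega|w|^2/2$ is added to \eqref{LP}, where $0<\omega\to0$. Then w.o.p.\ $|w^\omega(0)-w(0)|^2=o(N)$, and the daily turnover of $w^\omega$ is at most $8/(\omega\sqrt N)$.
\end{enumerate}
\end{theorem}

We first describe one solution, then compare two, and finally pass to trajectories.

\subsection{A single window}

\begin{proposition}\label{static}
Let $|\theta|\le N^{1/2-c}$, $|\tau|\le1$ and $0\le\omega_1,\omega_2\le\omega\to0$. Asset $1$ may be released. W.o.p.\ there is a solution such that
\begin{equation}\label{cavity}
\Delta_Nu+p=\sigma_Ng-\epsilon_N\one,\qquad\kappa_Nw+y=\hat\sigma_Nh+\lambda_N\one .
\end{equation}
Here $(g,h)$ obeys the density bound of Lemma \ref{field}, and each of the six numbers with subscript $N$ is within $o(1)$ of its counterpart in \eqref{RS}. The numbers $\sigma_N=|w|/\sqrt N$ and $\hat\sigma_N=|u|/\sqrt N$ are within $C(\omega+N^{-c})^{1/2}$ of theirs.
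\end{proposition}

\begin{proof}
Add the constraint $|w|\le2\sigma\sqrt N$. With $z=(u,w)$, the optimality conditions become
\[
(Xw-\omega_1u,\,-X^\top u-\omega_2w)\in\cA_0z,
\]
where $\cA_0$ is the subdifferential of the penalty plus the indicator of all constraints on $u$ and $w$. This is a convex--concave saddle problem on a compact set, so it has a solution. Lemma \ref{field}, with $G=\sqrt NX$, $a=u$ and $b=w$, gives $(Xw,-X^\top u)=-F_{g,h}(z)/\sqrt N$.

Define $z^*=(u^*,w^*)$ by substituting $g_t$ and $h_i$ for $Z$ in \eqref{UW}. Frozen coordinates take their prescribed values, and a released asset uses $\eta=0$. Adjust $\epsilon$ and $\lambda$ so that the two sum constraints hold exactly. The means $\E U$ and $\E W$ have nonzero derivatives in these parameters, so w.o.p.\ the adjustments are $O(N^{-1/3})$. By Gaussian concentration, the empirical versions of \eqref{RS} hold for $z^*$ up to $O(N^{-c})$. Thus $z^*$ is feasible, and $(\sigma g-\Delta u^*,\hat\sigma h-\kappa w^*)$ belongs to $\cA_0z^*$ and is within $N^{1/2-c}$ of $-F_{g,h}(z^*)/\sqrt N$. Monotonicity of $\cA_0$ gives
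\[
N^{-1/2}(F_{g,h}(z)-F_{g,h}(z^*))\cdot(z-z^*)\le CN(\omega+N^{-c}).
\]
We have $|u|,|w|\ge c\sqrt N$ and $g\cdot u^*,h\cdot w^*\ge cN$. By \eqref{mono}, the left side is at least $cN(|\bar u-\bar u^*|^2+|\bar w-\bar w^*|^2)$. The sum constraints determine lengths from directions: for instance, $w=N\bar w/(\one\cdot\bar w)$ with $\one\cdot\bar w\ge c\sqrt N$. Hence $|z-z^*|^2\le CN(\omega+N^{-c})$.

The added constraint is therefore inactive, and $z$ gives a solution of \eqref{KKT}. Equation \eqref{cavity} is \eqref{rep}, with
\[
\Delta_N=\omega_1+\frac{h\cdot w}{\sqrt N|u|}=\Delta+o(1),\qquad\kappa_N=\omega_2+\frac{g\cdot u}{\sqrt N|w|}=\kappa+o(1).
\]
By \eqref{cavity}, $u_t$ and $w_i$ are given by \eqref{UW} with the new parameters. The sum constraints, and the strict monotonicity of $\E U$ in $\epsilon$ and of $\E W$ in $\lambda$, force $\epsilon_N\to\epsilon$ and $\lambda_N\to\lambda$.
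\end{proof}

This proves the replica equations for the model, and shows that their solution is unique. We record three consequences, all valid w.o.p.

\begin{enumerate}
\item[(T1)] The empirical laws of $(u_t)_{t\in\mathcal W}$ and $(w_i)$ converge, with their second moments, to those of $U$ and $W$. Also $|S|=(\nu+o(1))N$, so Lemma \ref{cond} applies when $\omega=0$.
\item[(T2)] The vectors $u,p,w,y$ have norm $O(\sqrt N)$. Their entries are $O(\log N)$, except that $u_0$ and $p_0$ are $O(\log N+|\theta|)$.
\item[(T3)] Fix a corner, and let $\rho$ be its term in \eqref{rho}. Uniformly for $s\le1/\log N$, the number of coordinates within distance $s$ of it on the vertical piece is $(\rho+o(1))Ns+O(\log^3N)$. On the horizontal piece, $\rho$ is replaced by $\rho\Delta$ for days and by $\rho\kappa$ for assets. For every $\eta$, $\#\{0<|w_i|\le s\}=O(Ns+\log^3N)$.
\end{enumerate}

These follow from \eqref{cavity}. For (T3), Bernstein's inequality on a fine grid shows that, simultaneously for all intervals, the number of Gaussian coordinates in the interval differs from its mean $m$ by $O(\sqrt m\log N+\log^2N)$.

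\subsection{Two nearby problems}

Consider two problems on the same matrix, whose days are those of the two windows. They may differ in the window, in the shift, and in whether asset $1$ is released. Primes refer to the second problem, and $\delta w=w'-w$, and so on. Let $J$ be the set of rows and columns that are frozen in either problem or have different staircases in the two. It always contains row $0$ and column $0$. Fix $c_1>0$ and put
\[
L=N^{c_1}(|J|+\theta^2+\theta'^2),\qquad D=\frac{|\delta w|}{\sqrt N},\qquad\cE=|\delta u_J|^2+\frac\kappa\Delta|\delta w_J|^2 .
\]

\begin{proposition}\label{two}
If $L\le N^{1-c_1}$, the following hold w.o.p.
\begin{enumerate}
\item[(i)] $ND^3=(K+o(1))\cE+O(L^3/N^2)$.
\item[(ii)] Outside $J$, all entries of $\delta u,\delta p,\delta w,\delta y$ are $O((D+L/N)\log N)$.
\item[(iii)] $|\delta p_J+\Delta\,\delta u_J|+|\delta y_J+\kappa\,\delta w_J|=o(\sqrt\cE)+O(L^{3/2}/N)$.
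\item[(iv)] Up to errors $o(ND)+O(L)$, $\|\delta w\|_1$ equals $\sqrt{2\nu/\pi}\,ND$, and both $|S\setminus S'|$ and $|S'\setminus S|$ equal $(\rho_2/\Delta)\sqrt{\nu/(2\pi)}\,ND$.
\item[(v)] For any given $v=v(\mathcal D)$ supported on $S$ with entries $O(\log N)$, $|v\cdot\delta w|\le N^{1-c}(D+L/N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the stability in Lemma \ref{cond}, we may perturb the second problem so that $\theta'\ne\theta$ and $\tau'\ne0=\tau$, while w.o.p.\ its solution keeps its type and moves by less than $e^{-N}$. This does not affect the assertions.

\emph{Step 1: the solutions are close.} Let $z=(u,w)$, and let $z_\omega$ solve the first problem with $\omega_1=\omega_2=\omega=(L/N)^{1/2}$. The computation behind \eqref{balance} gives $z_\omega\cdot(z-z_\omega)\ge0$. With Proposition \ref{static},
\begin{equation}\label{tikh}
|z-z_\omega|^2\le|z|^2-|z_\omega|^2\le N^{1-c}.
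\end{equation}
The same holds for the second problem. By \eqref{balance} and (T2), $\omega|z_\omega-z_\omega'|^2\le L$. Hence $|z-z'|^2\le N^{1-c}$ w.o.p.

Let $\Omega$ be the event that this bound holds, that $\|X\|\le C$, and that the second problem has a unique solution, with $|w'|<2\sigma\sqrt N$, $|I'|=|S'|$ and no coordinate at a corner. It holds w.o.p. Now fix data $\mathcal D$ satisfying (T1)--(T3). By \eqref{contig}, it suffices to show that under $\PP_{\mathcal D}$ the assertions hold on $\Omega$ outside an event of superpolynomially small probability.

\emph{Step 2: Gaussian fields for the increment.} Apply Lemma \ref{field} to the second problem with the added constraint $|w'|\le2\sigma\sqrt N$. Take $H_1=u^\perp$, $H_2=w^\perp$ and $G=\sqrt NX^\perp$, and absorb the skew linear map defined by $X^\parallel$ into $\cA$. The projections $a$ of $u'$ and $b$ of $w'$ are nonzero, because the sums are unchanged and the coordinates numbered $0$ are not. We obtain fields $g'\perp u$ and $h'\perp w$, which w.o.p.\ have norms $O(\sqrt N)$ and entries at most $\log N$. On $\Omega$ the added constraint has no effect. Put
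\[
d=\frac{|b|}{\sqrt N},\quad\hat d=\frac{|a|}{\sqrt N},\qquad(\dot w,\dot p)=\frac{(\delta w,\delta p)}d,\quad(\dot u,\dot y)=\frac{(\delta u,\delta y)}{\hat d}.
\]
Then $d,\hat d\le N^{-c}$. Write $\dot u=\sqrt N\bar a+\beta_1u$ and $\dot w=\sqrt N\bar b+\beta_2w$. Since $\one\cdot\dot u=\one\cdot\dot w=0$, the $\beta_i$ are bounded and $|\dot u|,|\dot w|=O(\sqrt N)$.

Let $\cX$ consist of $J$ and of the coordinates that leave their piece of staircase. To leave, a coordinate must move by at least its distance from a corner. By (T3) and Step 1, at most $N^{1-c}$ coordinates leave horizontal pieces. Thus $\delta p$ vanishes on at least $cN$ days, and \eqref{KKT} gives $|\delta\epsilon_N|\le Cd$. Similarly $|\delta\lambda_N|\le C\hat d$. Hence $|\dot p|,|\dot y|=O(\sqrt N)$, and (T3) applied to the vertical pieces gives $|\cX|\le N^{1-c}$.

Put $\mu_1=h'\cdot\dot w/N$ and $\mu_2=g'\cdot\dot u/N$, which lie in $[0,C]$, and let $\Lambda=u^\top Xw$. We have $u^\top X\dot w=-y\cdot\dot w$ and $\dot u^\top Xw=p\cdot\dot u$. Substituting \eqref{rep} into \eqref{KKT} therefore gives
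\begin{equation}\label{incr}
\begin{aligned}
\dot p+\mu_1\dot u&=g'+R_1,&\qquad R_1&=\beta_2p+\gamma_1u+\chi_1\one,\\
\dot y+\mu_2\dot w&=h'+R_2,& R_2&=\beta_1y+\gamma_2w+\chi_2\one,
\end{aligned}
\end{equation}
where all coefficients are bounded and
\begin{equation}\label{gam}
\gamma_1=\mu_1\beta_1-\frac{y\cdot\dot w+\beta_2\Lambda}{|u|^2},\qquad\gamma_2=\mu_2\beta_2-\frac{p\cdot\dot u-\beta_1\Lambda}{|w|^2}.
\end{equation}

\emph{Step 3: $R_1$ and $R_2$ are negligible.} Write $\approx$ for equality up to $O(N^{1-c})$. Outside $\cX$ we have $\mu_1\dot u=g'+R_1$ on $I$, and $\dot u=0$ off $I$. Let $v$ be any combination of $u,p,\one$ with bounded coefficients. By (T2), the restrictions of $v$ and $g'$ to $\cX$ have norm at most $N^{1/2-c}$. The three vectors and the set $I$ are fixed, so w.o.p.\ $v_I\cdot g_I'\approx0$ for all such $v$, and $|g_I'|^2\approx|I|$. Consequently
\begin{equation}\label{test}
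\mu_1\,v\cdot\dot u\approx v_I\cdot(R_1)_I,\qquad N\mu_1\mu_2=\mu_1\,g'\cdot\dot u\approx|I| .
\end{equation}
The same holds for the assets. In particular $\mu_1,\mu_2\ge c$. From \eqref{gam} we get the exact identity
\[
R_1\cdot\dot u+R_2\cdot\dot w=\mu_1\beta_1^2|u|^2+\mu_2\beta_2^2|w|^2 .
\]
Taking $v=R_1$ in \eqref{test}, and $v=R_2$ for the assets, yields
\begin{equation}\label{energy}
\mu_1^{-1}|(R_1)_I|^2+\mu_2^{-1}|(R_2)_S|^2\approx\mu_1\beta_1^2|u|^2+\mu_2\beta_2^2|w|^2 .
\end{equation}
Next let $v$ be the projection of $u$ onto $\one^\perp$. Then $v\cdot\dot u=\beta_1|u|^2$, and $|v|^2\le(1-c)|u|^2$ by the sum constraint. By \eqref{test} and Cauchy--Schwarz,
\[
\mu_1^2\beta_1^2|u|^2\le(1-c)|(R_1)_I|^2+O(N^{1-c}),
\]
and likewise for $w$. Comparison with \eqref{energy} shows that $|(R_1)_I|^2\approx|(R_2)_S|^2\approx0$ and $\beta_i=O(N^{-c})$. Now \eqref{test} gives $p\cdot\dot u\approx y\cdot\dot w\approx0$. So $\gamma_i=O(N^{-c})$ by \eqref{gam}, and then $\chi_i=O(N^{-c})$. All entries of $R_1$ and $R_2$ are thus $O(N^{-c})$, except that in row $0$ the bound is multiplied by $1+|\theta|$.

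Outside $J$ the two terms on the left of each equation in \eqref{incr} have the same sign. Therefore
\begin{equation}\label{sup}
\text{all entries of }\dot u,\dot p,\dot w,\dot y\text{ outside }J\text{ are }O(\log N).
\end{equation}
In particular no such coordinate passes two corners.

\emph{Step 4: counting at the corners.} Take a day outside $J$ on the horizontal piece, at distance $\xi$ from a corner. Let $Z'=\pm(g'+R_1)_t$, signed towards that corner, and let $s=\hat d/\mu_1$. By \eqref{incr} the day passes the corner exactly when $\xi/s<Z'$, and then
\[
\dot u_t\dot p_t=\frac1{\mu_1}\,\frac\xi s\Big(Z'-\frac\xi s\Big).
\]
For a day on a vertical piece the same holds with $s=d$. For assets we replace $\mu_1$ by $\mu_2$ and take $s=d/\mu_2$ and $s=\hat d$ respectively. A coordinate that passes no corner has product zero.

Apply Lemma \ref{corner} with (T3) to each side of each corner. A standard Gaussian vector on $u^\perp$ or $w^\perp$ differs from one with independent entries by $O(N^{-c})$ in each relevant coordinate, so the lemma applies to $g'$ and $h'$. Removing the coordinates in $J$ changes the sums by $o(L)$. Let $\mathcal R$ denote errors that are $o(Nd+N\hat d+L)$. The numbers $n_1^\pm$ of days entering and leaving $I$, and $n_2^\pm$ of assets entering and leaving $S$, satisfy
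\begin{equation}\label{counts}
(n_1^+,n_1^-,n_2^+,n_2^-)=\frac N{\sqrt{2\pi}}\Big(\rho_1d,\ \frac{\rho_1\Delta\hat d}{\mu_1},\ \rho_2\hat d,\ \frac{\rho_2\kappa d}{\mu_2}\Big)+\mathcal R .
\end{equation}
The corresponding sums of products are $n_i^\pm/(3\mu_i)+\mathcal R$.

On $J$, the right sides of \eqref{incr} have squared norm $o(L)$. Thus $\dot u_J\cdot\dot p_J=-(\mu_1+o(1))|\dot u_J|^2+o(L)$, and similarly for the assets. Identity \eqref{balance} becomes
\begin{equation}\label{work}
\frac{n_1^++n_1^-}{3\mu_1}+\frac{n_2^++n_2^-}{3\mu_2}=(1+o(1))\big(\mu_1|\dot u_J|^2+\mu_2|\dot w_J|^2\big)+\mathcal R .
\end{equation}

\emph{Step 5: solving the equations.} By \eqref{work}, $|\dot u_J|^2=o(N)$. Together with \eqref{incr} and \eqref{sup}, this gives $\mu_1^2|\dot u|^2=|I|+o(N)$. Also $|\dot u|^2=N+\beta_1^2|u|^2\approx N$. Hence $\mu_1=\sqrt\nu+o(1)$, and by \eqref{test} the same is true of $\mu_2$. Since $\beta_2\to0$, we have $D=(1+o(1))d$.

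Now use $|I|=|S|$ and $|I'|=|S'|$, which say that $n_1^+-n_1^-=n_2^+-n_2^-$. By \eqref{counts} and $\Delta\kappa=\nu$,
\[
N\Big(\frac{\rho_1\Delta}{\sqrt\nu}+\rho_2\Big)\Big(\hat d-\frac{\sqrt\nu}\Delta d\Big)=\mathcal R,
\qquad\text{so}\qquad\hat d=\Big(\frac{\sqrt\nu}\Delta+o(1)\Big)d+o(L/N).
\]
With \eqref{sup} and \eqref{counts}, this proves (ii) and the counts in (iv). On $S\setminus\cX$ we have $\dot w=(h'+R_2)/\mu_2$, and the other coordinates of $\dot w$ have $\ell_1$ norm at most $|\cX|^{1/2}|\dot w|\le N^{1-c}$. Concentration of $\sum_{i\in S}|h_i'|$ and of $v\cdot h'$ gives the rest of (iv), and (v).

If $Nd\ge L$, equation \eqref{work} reads
\[
\frac{2Nd}{3\sqrt{2\pi\nu}}\Big(\rho_1+\frac{\rho_2\sqrt\nu}\Delta\Big)=(1+o(1))\frac{\Delta^2\cE}{\sqrt\nu\,d^2},
\]
which is (i). Multiply the equations \eqref{incr} by $d$ and $\hat d$, and restrict them to $J$. Since $\mu_1d/\hat d\to\Delta$, $\mu_2\hat d/d\to\kappa$ and $d^2L\le Nd^3=O(\cE)$, we obtain (iii).

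If $Nd<L$, then $\hat d=O(L/N)$. By \eqref{work} and \eqref{incr}, the restrictions of $\dot u,\dot w,\dot p,\dot y$ to $J$ have norm $O(\sqrt L)$. So (i) and (iii) hold because of their error terms.
\end{proof}

\subsection{The trajectories}

We prove parts (a), (c) and (d) of Theorem \ref{main}. In each case we have a family of problems with optima $w_{(s)}$, and a base problem with optimum $w=w_{(0)}$ and data $\mathcal D$. Let $\ell$ be the scale in the statement, and choose $c_1$ small compared with $c_0$.

\emph{Distances.} For windows $n<n'$,
\begin{equation}\label{clock}
\cE=\sum_{n<t\le n'}\big(u_t(n)^2+u_{T+t}(n')^2\big)\le2(n'-n),
\end{equation}
and $L^3/N^2=o(n'-n)$. Proposition \ref{two}(i) and a union bound give, w.o.p.,
\begin{equation}\label{holder}
|w(n)-w(n')|^2/N\le C(|n-n'|/N)^{2/3}\qquad(0\le n,n'\le j).
\end{equation}
The bound extends to the linear interpolation. The days within a window are exchangeable. So, by (T1) and Hoeffding's inequality for sampling without replacement, $\cE/(n'-n)\to2\E U^2$ in probability when $n'-n\to\infty$. This holds w.o.p.\ when $n'-n\ge N^c$.

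For (c), fix $j$ and introduce the window $\{1,\dots,T-j\}\cup\{T+1,\dots,T+j\}$. By Proposition \ref{two}(ii), the dual weights in \eqref{clock} and the weights $w_i(0)$ differ by $o(1)$ from their values in this one window. Days and assets may be permuted separately, so by (T1) these values converge jointly to independent copies of $U$ and $W$.

For (d), $\cE=\Theta^2(s-s')^2$ and $L^3/N^2=o(\Theta^2)$. Parts (i) and (iii) of the proposition already give \eqref{susc}.

In all three cases we have found that
\begin{equation}\label{dist}
\frac{|w_{(s)}-w_{(s')}|^2}{\nu N\ell^2}\Rightarrow
\begin{cases}|s-s'|^{2/3}&\text{in (a)},\\ \big(\sum_{2s<l\le2s'}U_l^2\big)^{2/3}&\text{in (c), for }s<s',\\ |s-s'|^{4/3}&\text{in (d)},\end{cases}
\end{equation}
jointly with $(w_i)_{i\le k}\Rightarrow(W_i)_{i\le k}$.

\emph{A residual symmetry.} Let $A^\pm=\{i:\pm w_i>\log^{-3}N\}$ and $A=A^+\cup A^-$. Let $\cV$ be the space of vectors supported on $A$ and orthogonal to $\one_{A^+}$, $\one_{A^-}$ and $w_A$. The second vector is omitted if $\eta=\infty$. By (T1) and (T3), $\dim\cV=(\nu+o(1))N$, and the Gram matrix of these vectors, divided by $N$, has a nonsingular limit.

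Put $\delta w_{(s)}=w_{(s)}-w$. By (T2) and Proposition \ref{two}(v), the entries of $\delta w_{(s)}-P_\cV\delta w_{(s)}$ on $A$ are $o(\ell)$. Off $A$, by (T3), (ii) and (iv), $\delta w_{(s)}$ has $O(N/\log^3N)$ nonzero entries, each $O(\ell\log N)$. Hence, w.o.p.\ and uniformly over the family,
\begin{equation}\label{proj}
|\delta w_{(s)}-P_\cV\delta w_{(s)}|=o(\sqrt N\ell).
\end{equation}

Let $X$ contain all the days used by the family. Given $X$, let $O$ be a Haar orthogonal transformation of $\cV$, extended by the identity on $\cV^\perp$. We claim that $\tilde X=XO^\top$ has the same law as $X$, even conditionally on $\mathcal D$. The rows of $X^\parallel$ are combinations of $w$ and $\lambda_N\one-y$, which are orthogonal to $\cV$. So $O$ preserves $\PP_{\mathcal D}$. It also preserves $(\det M)^2$, because $\cV\subset L_2$. The claim follows from Lemma \ref{cond}.

By (ii), no weight in $A$ changes sign within the family. Each $y_{(s)}$ is then constant on $A^+$ and on $A^-$, and is fixed by $O$. By concentration on the sphere, the entries of $O\delta w_{(s)}$ are w.o.p.\ $O(\ell\log N)$, so $Ow_{(s)}=w+O\delta w_{(s)}$ has the same signs as $w$ on $A$. Off $A$ it equals $w_{(s)}$. Thus $(u_{(s)},Ow_{(s)},p_{(s)},y_{(s)})$ satisfies the optimality conditions for $\tilde X$. By uniqueness, it is enough to find the limit law of $O\delta w_{(s)}$.

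\emph{The limit.} Consider the assets $i\le k$. By exchangeability and (T3), with probability tending to one each of them either belongs to $A$, or has zero weight and is farther than $\log^{-3}N$ from every corner. In the second case its weight stays zero throughout the family, by (ii). In the first case, uniformly in $s$,
\[
(O\delta w_{(s)})_i=(O^\top P_\cV e_i)\cdot\delta w_{(s)}+o(\ell).
\]
The Gram matrix $\Sigma$ of these at most $k$ vectors $P_\cV e_i$ tends to the identity. The vectors $O^\top P_\cV e_i$ can be realized as the columns of $\Gamma(\Gamma^\top\Gamma)^{-1/2}\Sigma^{1/2}$, where, given $X$, the columns $\Gamma_i$ are independent standard Gaussian vectors in $\cV$. Up to multiplication by a matrix tending to the identity, the rescaled increments are therefore
\[
\Gamma_i\cdot\delta w_{(s)}\big/\big(\ell\sqrt{\nu N}\big)+o(1).
\]
Given $X$, the main terms are independent centered Gaussian processes. By \eqref{proj}, the variances of their increments have the limits \eqref{dist}. This identifies the finite dimensional distributions in (a), (c) and (d). In case (a), \eqref{holder} bounds these variances by $C|s-s'|^{2/3}$, and Kolmogorov's criterion gives tightness in $C[0,1]$. \qed

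\subsection{The edge of the condensate}

We prove Theorem \ref{main}(b). Let $\hat w(n)$ be the optimum for window $n$ with asset $1$ released. Apply Proposition \ref{two}(iii) to the original and released problems for the same window. Here $|J|=3$, so w.o.p., for every integer $n\le j$,
\[
\kappa'w_1(n)+y_1(n)=\kappa'\hat w_1(n)+O(N^{-1/2})\qquad\text{for some }\kappa'=\kappa+o(1).
\]
Since $(w_1(n),y_1(n))$ lies on its staircase,
\begin{equation}\label{plus}
w_1(n)=\hat w_1(n)^++O(N^{-1/2})\quad\text{whenever }w_1(n)>0\text{ or }\hat w_1(n)>-\eta/(2\kappa).
\end{equation}
Note that $N^{-1/2}=o(\ell)$.

By (T3) and exchangeability, the event $\{0<w_1(0)\le v\ell\}$ has probability of order $\ell$, and on it $w_1(0)/\ell$ is asymptotically uniform. By \eqref{plus} and (T3), it differs by an event of probability $o(\ell)$ from
\[
\hat\Omega=\{CN^{-1/2}<\hat w_1(0)\le v\ell\},
\]
for $C$ large enough. We may thus condition on $\hat\Omega$, which is determined by the data of the released base problem.

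Repeat the argument of the previous subsection for the released problems, placing asset $1$ in $A^+$. Its value of $y$ is zero, as for the other members of $A^+$, and no sign condition is needed for it. Since $j\ge N^{c_0}$, the limits \eqref{dist} hold w.o.p., as do all the bounds used. They survive the conditioning because $\PP(\hat\Omega)\ge1/N$, and the rotation preserves the conditional law. Hence, given $\hat\Omega$, $\hat w_1(js)/\ell\Rightarrow V+B^{1/3}(s)$. Equation \eqref{plus} completes the proof. \qed

\subsection{Turnover, with and without an $\ell_2$ term}

We prove Theorem \ref{turn}. By \eqref{dist}, $N^{1/3}D\Rightarrow Y$ for two consecutive windows. Proposition \ref{two}(iv) then gives the limits in (a). The variables $N_\pm/N^{2/3}$ are bounded by a constant w.o.p.\ and by $N^{1/3}$ always, so their means converge.

For (b), take $\omega_1=0$ and $\omega_2=\omega$. As in \eqref{tikh}, $|w-w^\omega|^2\le|w|^2-|w^\omega|^2$, which is $o(N)$ by Proposition \ref{static}. Now let $\delta$ denote the change of this regularized solution in one day. We claim that $|\delta\epsilon_N|\le\|X\delta w\|_\infty$. Otherwise $\delta p_t$ has the same strict sign on all days. Then all $u_t$ on the common days move in the same direction, and those in $(0,1)$ reach an endpoint. By (T1) their sum changes by at least $cN$, which the two exchanged days cannot compensate.

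W.o.p.\ all rows of $X$ have norm at most $2$. Only the two exchanged days can contribute negative terms to \eqref{balance}, so
\[
\omega|\delta w|^2\le2\|\delta p\|_\infty\le4\|X\delta w\|_\infty\le8|\delta w| .
\]
Finally $\|\delta w\|_1\le\sqrt N|\delta w|\le8\sqrt N/\omega$. \qed

\section{Discussion}

Finite order parameters do not make the regularized portfolio stable. Equation \eqref{susc} confirms that $\Delta$ is the response to a shift of the returns, as stated in \cite{PKC}, but only for the component along the shift. The total response per unit shift diverges. This happens at every regular point, and so for all $r$ and $\alpha$ under the ban on short selling. The regularizer even adds a second source of rearrangement, represented by $\rho_2$ in \eqref{K}, without changing the exponents.

The condensate has a stable size but not a stable membership. By Theorem \ref{turn}(a), stationarity and exchangeability, when $\eta>0$ a given asset is eliminated on average of order $T^{2/3}$ times while the window is renewed once. Much of the trading is soon reversed: in the limit of Theorem \ref{main}(a), consecutive trades in an asset have correlation $2^{-1/3}-1\approx-0.21$, whatever the values of $r$, $\alpha$ and $\eta$.

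This trading does not reduce risk. The out-of-sample ES in this model is proportional to $|w|$. By Theorem \ref{turn}(b), any $\ell_2$ term with $N^{-1/6}\ll\omega\ll1$ leaves it asymptotically unchanged and makes the turnover $o(T^{-1/3})$. We have not tried to find the smallest sufficient $\omega$.

All these results are proved for independent Gaussian returns of equal variance. The identity $|I|=|S|$ and the balance \eqref{balance} do not depend on that choice, so we expect the same Hurst indices whenever the coordinates have a positive density at the corners. For correlated or non-Gaussian returns this remains open.

\end{document}
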